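\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\dg}{^{\circ}}

\title{The inverse of the median in the gamma distribution is a Bernstein function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $a$ be the inverse function of the median of the gamma distribution, the median being regarded as a function of the shape parameter. We prove that $\lambda+\frac13-a(\lambda)$ is completely monotonic. The Chen--Rubin lower bound for the median and the monotonicity and convexity theorems of Berg and Pedersen are the cases of order $0$, $1$ and $2$.
\end{abstract}

\noindent
2020 {\em Mathematics Subject Classification}:\\
primary 60E05; secondary 26A48, 33B20.

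\noindent
Keywords: median, gamma distribution, Bernstein function.

\section{Introduction}
For $x>0$ let $m(x)$ be the solution of
$$
\frac1{\Gamma(x)}\int_0^{m(x)}e^{-t}t^{x-1}\,dt=\frac12 .
$$
This median is an increasing, real analytic bijection of $(0,\infty)$. Chen and Rubin \cite{CR} proved that $x-1/3<m(x)<x$. Berg and Pedersen showed that $0<m'(x)<1$ (see \cite{BP}) and that $m''(x)>0$ (see \cite{BP2}); for integer $x$ see \cite{Alm}, \cite{A}. The bounds for $m$ have since been sharpened (see \cite{L} and its references), but we know of no published global sign result of order higher than two. For $m$ itself the pattern does stop there, since $m'''$ is positive near $0$ and negative near $\infty$ (see \cite{BP}).

Consider instead the inverse function $a=m^{-1}$. The inequalities $m>x-1/3$, $m'<1$ and $m''>0$ say that $\lambda+1/3-a(\lambda)$ is positive, decreasing and convex. In this form they extend to all orders.

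\begin{thm}\label{thm:main}
For all $n\ge0$ and $\lambda>0$,
$$
(-1)^n\frac{d^n}{d\lambda^n}\Big(\lambda+\frac13-a(\lambda)\Big)>0 .
$$
Thus $a$ is a Bernstein function, and there is a probability measure $\nu$ on $(0,\infty)$ such that
\begin{equation}\label{eq:nu}
m(x)=x-\frac13+\frac13\int_0^\infty e^{-tm(x)}\,d\nu(t),\qquad x>0 .
\end{equation}
\end{thm}

The first new case, $n=3$, reads $m'm'''<3(m'')^2$. The next proposition shows that two natural strengthenings are false. For the function classes involved see \cite{SSV}.

\begin{prop}\label{prop:sharp}
{\rm (i)} The measure $\nu$ has no decreasing density. In particular $a$ is not a complete Bernstein function.

{\rm (ii)} For $1/2<\tau<1$ the inverse of the $\tau$-quantile $m_\tau(x)$ of the gamma distribution is not concave, and hence not a Bernstein function.
\end{prop}

The closest earlier results on complete monotonicity concern Ramanujan's function, an explicit Laplace transform which enters the equation for the median. They are due to Adell and Jodr\'a \cite{AJ} and Koumandos \cite{K}. We shall need a further property of that function, namely that its density is a mixture of Gaussians (Lemma \ref{lemma:mix}).

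\section{Proofs}
As in \cite{BP} and \cite{BP2} we work with $\varphi=\log(x/m(x))$. We put
$$
\lambda=m(x),\qquad z=1/x,\qquad \kappa=x\varphi,
$$
so that $\varphi=z\kappa$ and $\lambda=e^{-\varphi}/z$. We also put
$$
h(s)=\kappa\int_0^s(1-e^{-\varphi t})\,dt,\qquad g=h(1),\qquad I_j(s)=\int_0^st^je^{-\varphi t}\,dt .
$$
For $t>0$ let $\zeta_-<0<\zeta_+$ be the real solutions of $e^{-\zeta}+\zeta-1=t$, and let
$$
\xi(t+1)=\frac1{1-e^{-\zeta_-}}+\frac1{1-e^{-\zeta_+}},\qquad \rho(t)=\frac12\xi'(t+1).
$$
The following is contained in Propositions 3.1, 3.5 and Lemma 3.4 of \cite{BP}.

\begin{prop}
We have $\rho(0)=\rho_0:=4/135$ and $\int_0^\infty\rho=1/6$. For $x>0$ we have $1/3<\kappa<\log2$ and
\begin{equation}\label{eq:basic}
\kappa\int_0^1e^{-h(s)}\,ds=\theta(z):=\frac13+\int_0^\infty e^{-t/z}\rho(t)\,dt .
\end{equation}
\end{prop}

Here $\theta(1/x)$ is Ramanujan's function. For fixed $z$ the left side of (\ref{eq:basic}) has derivative $e^{-g}\ne0$ with respect to $\kappa$. Near any complex solution with $\Re z>0$, the equation therefore defines $\kappa$ as a holomorphic function of $z$. Let
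$$
\eta(z)=z\theta'(z),\qquad \sigma=\frac{d\varphi}{dz}=\kappa(1+\chi),\qquad w=z\sigma .
$$
Differentiating (\ref{eq:basic}) we find $\chi=\chi_1+\chi_2$, where
\begin{equation}\label{eq:chi}
\chi_1=\frac{e^g\eta}{\kappa},\qquad \chi_2=\kappa\varphi\int_0^1I_1e^{g-h}\,ds .
\end{equation}
This is the relation on which \cite{BP2} is based. The form $z\theta=\int_0^\varphi e^{-(u-1+e^{-u})/z}du$ of (\ref{eq:basic}) gives a second expression,
\begin{equation}\label{eq:sigma}
\sigma=e^g\Big(\theta+\eta-\kappa\int_0^1he^{-h}\,ds\Big).
\end{equation}
A further differentiation shows that
$$
\frac{d^2\varphi}{dz^2}=e^g(z\theta)''+\kappa^3\Big(2\chi I_1(1)+\chi^2I_0(1)+\int_0^1(I_2'-\kappa\varphi I_1^2)e^{g-h}\,ds\Big).
$$
We integrate by parts, using $h'=\kappa\varphi I_0$, and get $d^2\varphi/dz^2=e^g(z\theta)''+\sigma^2R$ with
\begin{equation}\label{eq:R}
R=\frac{\kappa}{(1+\chi)^2}\Big(\int_0^1(s+\chi)^2e^{-\varphi s}\,ds+\kappa\varphi\int_0^1(I_0I_2-I_1^2)e^{g-h}\,ds\Big).
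\end{equation}
Finally, $d\log\lambda/d\log z=-(1+w)$. Hence $a'(\lambda)=e^\varphi/(1+w)$ and
\begin{equation}\label{eq:a2}
-a''(\lambda)=\frac{z}{\lambda^2(1+w)^3}\Big(\sigma^2(1-R)-e^g(z\theta)''\Big).
\end{equation}

In \cite{BP2} convexity is obtained by replacing $(z\theta)''$ by its upper bound $8/135$. We split (\ref{eq:a2}) at the same place and show that both parts are completely monotonic. This takes three lemmas, which are proved afterwards.

\begin{lemma}\label{lemma:mix}
There is a probability measure $\mu$ on $(0,\infty)$ such that
$$
\rho(t)=\rho_0\int_0^\infty e^{-s^2t^2/4}\,d\mu(s),\qquad t\ge0 .
$$
\end{lemma}

\begin{lemma}\label{lemma:N}
For $\Re x>0$ let
$$
N(x)=1-\frac{x^3}2\int_0^\infty t^2e^{-xt-t^2/4}\,dt,\qquad M(x)=(x+3)^2N(x).
$$
Then $M$ is bounded, and $-\alpha/3\le\arg M(x)\le\alpha$ when $\arg x=-\alpha\in(-\pi/2,0]$.
\end{lemma}

\begin{lemma}\label{lemma:axis}
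The functions $z$ and $\kappa$ of $\lambda$ extend holomorphically to a neighbourhood of $\{\Re\lambda\ge0,\ \lambda\ne0\}$. On this set $\Re z>0$ and $1+w\neq0$, and with $Z=8e^g/(135\sigma^2)$ the functions
$$
\Pi=\frac{(1+z)e^g}{(1+w)^3},\qquad P_0=\frac{(1+z)\sigma^2(1-R-Z)}{(1+w)^3}
$$
are bounded. On the negative imaginary axis, $\alpha=\arg z$ is positive and
\begin{equation}\label{eq:axis}
-\frac\pi2+\frac\alpha3\le\arg\Pi\le\frac\pi2-\alpha,\qquad \Re P_0\ge0 .
\end{equation}
\end{lemma}

Let $\mathcal P$ be the class of holomorphic functions in the right half-plane which have non-negative real part and are real on $(0,\infty)$. By Herglotz' theorem each $P\in\mathcal P$ has the form
\begin{equation}\label{eq:herglotz}
P(z)=cz+\int_{[0,\infty)}\frac{z}{z^2+s^2}\,d\nu_P(s),\qquad c\ge0,\ \nu_P\ge0 .
\end{equation}
The function $1/(\lambda(\lambda^2+s^2))$ is the Laplace transform of $(1-\cos st)/s^2\geq0$, a classical observation (cf.\ \cite{AP}). Hence $P(\lambda)/\lambda^2$ is completely monotonic for every $P\in\mathcal P$.

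\medskip
{\it Proof of Theorem \ref{thm:main}.} By Lemma \ref{lemma:mix}, and because $1/z=a$,
$$
(z\theta)''=z^{-3}\int_0^\infty t^2e^{-t/z}\rho(t)\,dt=\frac8{135}\Big(1-\int_0^\infty N(a/s)\,d\mu(s)\Big).
$$
For $s>0$ put $P_s=\Pi\cdot M(a/s)$. Since $z=(1+z)/(a+1)$, formula (\ref{eq:a2}) becomes
\begin{equation}\label{eq:split}
-a''=\frac1{a+1}\left(\frac{P_0}{\lambda^2}+\frac8{135}\int_0^\infty\frac{s^2}{(a+3s)^2}\,\frac{P_s}{\lambda^2}\,d\mu(s)\right).
\end{equation}
By Lemmas \ref{lemma:N} and \ref{lemma:axis} each $P_s$, $s\ge0$, is bounded and has non-negative real part on the negative imaginary axis. By symmetry and the maximum principle $P_s\in\mathcal P$, so $P_s/\lambda^2$ is completely monotonic.

We now use induction, in the spirit of \cite[Lemma 5.1]{BP}. Suppose that $(-1)^{j-1}a^{(j)}\ge0$ for $1\le j\le n$, as is true for $n=1$. By Fa\`a di Bruno's formula, the derivatives of $(a+1)^{-1}$ and $(a+3s)^{-2}$ alternate in sign up to order $n$. We differentiate (\ref{eq:split}) $n-1$ times. This may be done under the integral sign, as the integrand is holomorphic in $\lambda$ and locally bounded uniformly in $s$. Leibniz' rule gives $(-1)^na^{(n+1)}\ge0$.

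Thus $a$ is a Bernstein function. Since $a(0_+)=0$ and $a(\lambda)-\lambda\to1/3$ as $\lambda\to\infty$, its L\'evy--Khintchine representation is
$$
a(\lambda)=\lambda+\frac13\int_0^\infty(1-e^{-\lambda t})\,d\nu(t)
$$
with a probability measure $\nu$ on $(0,\infty)$. This gives (\ref{eq:nu}) and the strict inequalities. \hfill$\square$

\medskip
{\it Proof of Proposition \ref{prop:sharp}.} (i) The expansion
$m(x)=x-\frac13+\frac8{405x}+\frac{184}{25515x^2}+o(x^{-2})$
from \cite[Proposition 4.2]{BP} gives
$$
\lambda\Big(\lambda+\frac13-a(\lambda)\Big)=\frac8{405}+\frac{16}{25515\lambda}+o(1/\lambda),\qquad\lambda\to\infty .
$$
If $\nu$ had a decreasing density $f$, the left side would be $\frac13\int_0^\infty e^{-t}f(t/\lambda)\,dt$. This increases with $\lambda$ and so cannot exceed its limit.

(ii) If $m_\tau$ were convex, then $m_\tau(x)/x$ would increase to $1$, because $m_\tau(0_+)=0$. But $m_\tau(x)>x$ for large $x$ by the central limit theorem. \hfill$\square$

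\begin{rem}
We have not decided whether the inverse of $m_\tau$ is a Bernstein function for $\tau<1/2$.
\end{rem}

{\it Proof of Lemma \ref{lemma:mix}.} Let $f(\zeta)=e^{-\zeta}+\zeta-1$. On the curve $\zeta=\log(\sin y/y)+iy$, $|y|<\pi$, we have $f=-T(y)$, where
$$
T(y)=1-y\cot y-\log(\sin y/y)\ge0 .
$$
(This curve is familiar from integral representations of Lambert's function, cf.\ \cite{KJCB}.) It divides the strip $|\Im\zeta|<\pi$ in two. In the left part $\Im f$ and $\Im\zeta$ have opposite signs. In the right part they have the same sign, and $|\Im f|<\pi$. So for $t>0$ the only pole of $1/(t-f)$ in the left part is $\zeta_-$, and the only pole of $1/(1-e^{f-t})$ in the right part is $\zeta_+$.

The first function tends to $0$ as $\Re\zeta\to-\infty$. The second tends to $0$ as $\Re\zeta\to\infty$, is bounded in the two cusps at $-\infty$, and has period $2\pi i$. When we integrate along the curve, the contributions of $d\,\Re\zeta$ cancel by symmetry. The residue theorem therefore gives
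$$
\xi(t+1)=\frac1\pi\int_0^\pi b(t+T(y))\,dy,\qquad b(v)=\frac1{1-e^{-v}}-\frac1v .
$$
With $c_j=4\pi^2j^2$ we have $b(v)=\frac12+\sum_{j\ge1}2v/(v^2+c_j)$. Hence $b'(v)=\int_0^\infty e^{-uv^2}L(u)\,du$, where
$$
L(u)=2\sum_{j\ge1}(2c_ju-1)e^{-c_ju}=1-\frac1{2\sqrt\pi\,u^{3/2}}\sum_{j\ge1}j^2e^{-j^2/(4u)}
$$
by Jacobi's transformation formula. The first expression is positive for $u\ge1/(8\pi^2)$, and the second exceeds $0.99$ for smaller $u$. The function $e^{-u(\sqrt t+T)^2}$ is completely monotonic in $t$ when $u,T\ge0$. Therefore $\rho(\sqrt t)$ is completely monotonic, and it tends to $0$ at infinity. Bernstein's theorem completes the proof. \hfill$\square$

\medskip
{\it Proof of Lemma \ref{lemma:N}.} We have $N(x)=\frac12x^3\int_0^\infty t^2e^{-xt}(1-e^{-t^2/4})\,dt$. Turning the path of integration to $\arg t=\min(\alpha,\pi/4)$ shows that $N$ and $x^2N$ are bounded. Hence so is $M$.

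Let $J(x)=\int_0^\infty e^{-xt-t^2/4}dt$. Then $J'=2xJ-2$ and
\begin{equation}\label{eq:J}
J(-iy)=\sqrt\pi e^{-y^2}+2iF(y),\qquad F(y)=y\int_0^1e^{-y^2(1-s^2)}\,ds ,
\end{equation}
where $F$ is Dawson's integral. This gives
$$
N(-iy)=1+2y^3\big(y-(2y^2-1)F(y)\big)+i\sqrt\pi\,y^3(2y^2-1)e^{-y^2},
$$
which does not vanish for $y\geq0$, and
$$
\frac d{dy}\cot\arg N(-iy)=\frac{3(1-4y^2)e^{y^2}}{\sqrt\pi\,y^4(2y^2-1)^2}.
$$
So $\arg N(-iy)$ starts at $0$, decreases until $y=1/2$, and then increases, staying below $180\dg$. We have the following values, with angles in degrees.
\begin{center}\small
\begin{tabular}{c|c|r|r}
$y$&$F(y)$&$\arg N(-iy)$&$2\arctan(y/3)$\\ \hline
0.5&0.4244364&$-4.19$&18.92\\
0.6&0.4747632&$-3.25$&22.62\\
$1/\sqrt2$&&0&26.53\\
0.8&0.5321017&4.60&29.86\\
0.9&0.5407243&11.06&33.40\\
1.1&0.5262067&27.26&40.27\\
1.5&0.4282491&65.46&53.13\\
2.0&0.3013404&112.42&67.38\\
2.5&0.2230837&149.55&79.61\\
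2.8&0.1935507&164.56&86.05\\
3.0&0.1782710&171.26&90.00
\end{tabular}
\end{center}
Now $\arg M(-iy)=\arg N(-iy)-2\arctan(y/3)$, and both terms are monotonic on each interval cut out by the listed points. It follows that $-30\dg\le\arg M(-iy)\le90\dg$ for all $y\ge0$.

On the positive axis $M>0$. By the maximum principle, $M$ maps the open fourth quadrant into the convex sector $-30\dg<\arg<90\dg$. Thus $\arg M$ is a bounded harmonic function there, and comparison with the harmonic functions $-\alpha/3$ and $\alpha$ proves the lemma. \hfill$\square$

\medskip
The proof of Lemma \ref{lemma:axis} rests on two further lemmas. From now on
$$
z=re^{i\alpha},\quad 0\le\alpha<\pi/2,\qquad \eps=\pi/2-\alpha,\qquad S=S(\alpha)=\sec\big((\alpha-\pi/4)_+\big).
$$

\begin{lemma}\label{lemma:theta}
Let $d(r)=\min(0.022r,\ 0.02+0.0117r,\ 0.067)$. Then
\begin{enumerate}
\item[(i)] $|\theta-1/3|\le\min(1/6,\rho_0Sr)$ and $|\eta|\le\rho_0S^2r$;
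\item[(ii)] $0\le\arg(\theta-1/3)\le\alpha$, $|\arg\eta|\le\alpha$ and $\Im(\theta+\eta)\ge0$;
\item[(iii)] $\Re\theta\ge1/3+d(r)\cos\alpha$ and $\Im\theta\le\frac1{26}\tan\alpha$;
\item[(iv)] $\eta$ lies in the closed disc with diameter $[0,\frac1{26}\sec\alpha]$.
\end{enumerate}
\end{lemma}

{\it Proof.} By Lemma \ref{lemma:mix}, $|\rho(t)|\le\rho_0$ for $|\arg t|\le\pi/4$. Turning the path of integration as above gives (i).

The functions $J$ and $-xJ'$ are bounded in the right half-plane. By (\ref{eq:J}) their real parts are non-negative at $x=-iy$. So are the imaginary parts of $J$ and $J-xJ'$ for $y>0$, since $F(y)/y$ decreases. The maximum principle and Lemma \ref{lemma:mix} show that $\theta-1/3$ and $\eta$ belong to $\mathcal P$, and that $\Im\theta\ge0$ and $\Im(\theta+\eta)\ge0$ in the first quadrant.

For $P\in\mathcal P$, formula (\ref{eq:herglotz}) gives $|\arg P(z)|\le\alpha$ and $\Re P(z)\ge P(r)\cos\alpha$. This proves (ii). Applied to $1/\eta$, it places $\eta(z)$ in the disc with diameter $[0,\eta(r)\sec\alpha]$. Moreover $\theta(\sqrt\zeta)$ is a Pick function whose measure lives on $(-\infty,0]$. Since $|z^2+s|\ge(r^2+s)\cos\alpha$ for $s\ge0$, its integral representation gives $\Im\theta(z)\le\eta(r)\tan\alpha$. It remains to show that $\theta(r)\geq 1/3+d(r)$ and $\eta(r)\le1/26$.

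By (\ref{eq:basic}), $\theta(1/x)=x^{1-x}e^x\int_{m(x)}^xe^{-t}t^{x-1}dt$, that is,
$$
\theta(1/x)=\sum_{n\ge0}\frac{x^n}{(x+1)\cdots(x+n)}-\frac12\Gamma(x+1)e^xx^{-x}.
$$
At $r=1,2,4,6,12$ the values of $\theta(r)$ are
$$
0.359141,\quad0.377503,\quad0.401075,\quad0.415761,\quad0.439483,
$$
and $\theta(\infty)=1/2$. As $\theta'(r)=\int_0^\infty te^{-t}\rho(rt)\,dt$, the function $\theta$ is increasing and concave. This gives the lower bound.

Next, $\eta(1/x)=xV(x)$, where $V(x)=-\frac d{dx}\theta(1/x)$ is decreasing and log-convex. At the midpoint of an interval $V$ is at most its mean value. So at $x=\frac1{24},\frac18,\frac5{24},\frac38,\frac34$ it is at most
$$
0.727,\quad0.285,\quad0.177,\quad0.095,\quad0.037 .
$$
Log-linear interpolation gives $xV(x)\le0.0381$ on $[\frac1{24},\frac34]$. On $[\frac34,1]$ we have $xV\le0.037$, and for $x\ge1$ we have $xV\le\rho_0$. For $x\le\frac1{24}$ we have $2xV(x)\le\frac12-\theta(12)<0.061$. Hence $\eta(r)\le1/26$. \hfill$\square$

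\medskip
We write
$$
\kappa=ke^{i\beta},\qquad \varphi=\ell e^{i\psi}=p+iv,\qquad\text{so that}\quad \ell=kr,\quad\psi=\alpha+\beta .
$$
A solution $(z,\kappa)$ of (\ref{eq:basic}) is called {\em admissible} if
$$
k\le0.72,\qquad 0\le\beta\le\min(\eps/2,15\dg),\qquad v\le\eps .
$$
Since $\arg\lambda=-(\alpha+v)$, the last condition means $\arg\lambda\ge-\pi/2$.

\begin{lemma}\label{lemma:adm}
Let $(z,\kappa)$ be admissible with $\alpha>0$. Then
\begin{enumerate}
\item[(i)] $1/3\le k<0.72$ and $0<\beta<\min(\eps/2,15\dg)$;
\item[(ii)] $|\chi|\le0.35$, $\Re\chi\ge-0.01$, $\Re w\ge-0.35$, $\Im w\ge v$ and $|R|+|Z|<1$.
\end{enumerate}
\end{lemma}

{\it Proof.} We have $\psi+\beta\le\pi/2$ and $0<v<\pi/2$. The argument of $1-e^{-\varphi s}=\varphi I_0(s)$ lies in $(0,\psi]$, so $\Re h$ and $\Im h$ are increasing. From $h'=\kappa(1-e^{-\varphi s})$ we get
\begin{equation}\label{eq:h1}
\Re h'\le k,\qquad \Im h'\le k(\sin\beta+e^{-1}\tan\psi),\qquad \Im g\le kv\int_0^1e^{-pt}\,dt\le k\eps .
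\end{equation}
For the bound on $\Im g$, use $\Im g\le k(|g/\kappa|\sin\beta+\Im(g/\kappa))$, $\ell\sin\beta\le v$ and $g/\kappa=\varphi\int_0^1(1-t)e^{-\varphi t}dt$.

Let $E_j=\int_0^1(1-t)^je^{-pt}dt$. Then $(j+1)E_j=1-pE_{j+1}$, and $E_{j+1}\ge\frac{j+1}{j+2}E_j$ by Chebyshev's inequality. Hence
\begin{equation}\label{eq:h2}
|g|\le k\ell E_1\le\frac{k\ell}{2+2p/3},\qquad\int_0^1|h|\,ds\le\frac{k\ell E_2}2\le\frac{k\ell}{6+3p/2}.
\end{equation}
Taking moduli in (\ref{eq:basic}) gives $|\theta|\le k\le|\theta|+k\int_0^1|h|$, so that
\begin{equation}\label{eq:k}
\frac13\le\Re\theta\le k\le\frac13+\min\Big(\frac16,\frac{\rho_0S\ell}k\Big)+\frac{k^2\ell}{6+3p/2}.
\end{equation}
Taking arguments, and using Chebyshev's inequality with the decreasing weight $e^{-\Re h}\cos\Im h$, gives
\begin{equation}\label{eq:beta}
0<\beta-\arg\theta\le\min\Big(\Im g,\int_0^1\tan\Im h\,ds\Big).
\end{equation}
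In particular $\beta>0$.

(i) If $\ell\le2.5$, then (\ref{eq:k}) gives $k\le0.716$. If $\ell\ge2.5$, then $\psi+\ell\sin\psi\le105\dg$ forces $\psi\le32\dg$, so $\Im g\le0.36$ by (\ref{eq:h1}). Then $1/2\ge|\theta|\ge(1-e^{-k})\cos0.18$, and $k<0.71$.

Suppose that $\alpha\ge60\dg$ and $\beta=\eps/2$. Then $\ell\le1.036\eps$, $k\le0.44$ and $\Im g\le0.12$. Also $\arg\theta\le9\sqrt2\rho_0\ell\le0.391\eps$. Now (\ref{eq:h2}) and (\ref{eq:beta}) give $\beta\le0.48\eps$, a contradiction.

Suppose that $\alpha\le60\dg$ and $\beta=15\dg$. Then $\ell\le\eps/\sin(\alpha+15\dg)$ and $\arg\theta\le\frac3{26}\tan\alpha$, and (\ref{eq:h1})--(\ref{eq:k}) give the following upper bounds.
\begin{center}\small
\begin{tabular}{c|ccccc}
$\alpha$&$\ell$&$k$&$\Im g$&$\int_0^1\Im h$&$\arg\theta$\\ \hline
$[0\dg,22\dg]$&&0.72&0.39&0.193&$2.7\dg$\\
$[22\dg,42\dg]$&1.98&0.52&0.43&0.136&$6.0\dg$\\
$[42\dg,55\dg]$&1.00&0.44&0.22&0.074&$9.5\dg$\\
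$[55\dg,60\dg]$&0.66&0.44&0.15&0.049&$11.5\dg$
\end{tabular}
\end{center}
As $\tan t\le1.07t$ on $[0,0.43]$, (\ref{eq:beta}) gives $\beta<14.6\dg$ in each row. This is again a contradiction.

(ii) Define decreasing functions $\alpha^*(\ell)$ and, for $\ell\ge\pi/12$, $\psi^*(\ell)$, with values in $(0,90\dg]$, by
$$
\alpha^*+\ell\sin\alpha^*=90\dg,\qquad\psi^*+\ell\sin\psi^*=105\dg .
$$
Admissibility implies $\alpha\le\alpha^*$ and $\psi\le\psi^*$. We call $\ell$ {\em small} if $\alpha^*\ge75\dg$ and {\em large} if $\alpha^*\le15\dg$. The remaining values are divided into twelve cases
$$
\alpha_1-5\dg\le\alpha^*\le\alpha_1,\qquad\alpha_1=75\dg,70\dg,\dots,20\dg .
$$
Each case is an interval $\ell_0\le\ell\le\ell_1$, whose end points are given by $\ell=(\pi/2-\alpha^*)/\sin\alpha^*$. Put
$$
\psi_1=\psi^*(\ell_0),\qquad p_0=\ell_0\cos\psi_1,\qquad Q=\frac{\ell_1}{6+3p_0/2},\qquad S_1=S(\alpha_1).
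$$
The number $k_1$ in Table \ref{tab} either equals $0.72$ or satisfies $k_1-\rho_0S_1\ell_1/k_1-Qk_1^2\ge1/3$. The left side increases on $(0,0.72]$, so $k\le k_1$ by (\ref{eq:k}). Therefore
$$
r\ge r_0:=\ell_0/k_1,\qquad k\ge\Re\theta\ge k_0:=\tfrac13+d(r_0)\cos\alpha_1,
$$
and by (\ref{eq:h1}) and (\ref{eq:h2}),
$$
\frac{|e^g|}k\le Y:=\frac1{k_0}\exp\Big(k_0\min\Big(1,\frac{\ell_1}{2+2p_0/3}\Big)\Big).
$$
From (\ref{eq:chi}), Lemma \ref{lemma:theta} and $|e^{g-h(s)}|\le e^{k(1-s)}$ we get $|\chi_j|\le X_j$, where
$$
X_1=\begin{cases}Y\rho_0S_1^2\ell_1/k_0,&\alpha_1\ge60\dg,\\ \frac1{26}Y\sec\alpha_1,&\alpha_1\le55\dg,\end{cases}
\qquad X_2=\ell_1\int_0^1te^{-p_0t}(e^{k_1(1-t)}-1)\,dt .
$$

\begin{table}[ht]
\centering\small
\begin{tabular}{c|ccccccc|ccc}
$\alpha_1$&$\ell_1$&$\psi_1$&$k_1$&$k_0$&$X_1$&$X_2$&$R_1$&$B$&$C$&$D$\\ \hline
75&0.372&89.5&0.376&0.337&0.138&0.026&0.182&63.1&34.0&0.125\\
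70&0.482&83.9&0.386&0.340&0.163&0.034&0.183&71.3&41.1&0.095\\
65&0.605&78.1&0.397&0.344&0.189&0.043&0.182&80.5&48.0&0.060\\
60&0.746&72.1&0.410&0.349&0.220&0.052&0.178&89.5&53.5&0.031\\
55&0.912&66.0&0.424&0.355&0.219&0.063&0.172&89.1&55.9&0.021\\
50&1.111&59.9&0.441&0.361&0.197&0.074&0.163&87.7&56.0&0.027\\
45&1.358&53.8&0.462&0.367&0.182&0.087&0.153&87.4&54.9&0.041\\
40&1.674&47.6&0.490&0.373&0.171&0.102&0.142&86.8&56.7&0.027\\
35&2.095&41.5&0.525&0.380&0.164&0.119&0.130&86.3&57.1&0.022\\
30&2.685&35.5&0.576&0.387&0.160&0.141&0.119&86.3&56.4&0.019\\
25&3.573&29.5&0.657&0.394&0.160&0.172&0.115&87.2&55.1&0.017\\
20&5.058&23.5&0.720&0.396&0.154&0.196&0.113&85.8&51.6&0.069
\end{tabular}
\caption{The numbers $\alpha_1$ and $k_1$ are chosen. All other entries follow from them by the formulas in the text, evaluated without intermediate rounding. Lower bounds are printed for $k_0$ and $D$, and upper bounds for the rest. Angles are in degrees. The last three columns are defined in the proof of Lemma \ref{lemma:axis}.}\label{tab}
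\end{table}

The same estimates apply in the two extreme cases. For small $\ell$ we take $k_0=1/3$, use $S\le\sqrt2$ and find
\begin{equation}\label{eq:small}
\ell\le0.2711,\quad k\le0.371,\quad|\chi_1|\le0.56\ell,\quad|\chi_2|\le0.08\ell .
\end{equation}
For large $\ell$ we take $k_0=0.398$ and find
\begin{equation}\label{eq:large}
\psi\le17.6\dg,\quad p\ge4.8,\quad r\ge7,\quad|\chi_1|\le0.149,\quad|\chi_2|\le0.138 .
\end{equation}
Here we used $|\chi_2|\le\ell(e^k-1)\int_0^1t(1-t)e^{-pt}dt$, where the integral is at most $0.124/p$ for $p\geq4.8$. Thus $|\chi|\le0.35$ in all cases. Since $\psi\le60\dg$ for $\ell\ge1$, we get $\Re w\ge\ell(\cos\psi-0.35)\ge-0.35$.

The number $\varphi^2I_1(s)=1-(1+\varphi s)e^{-\varphi s}$ has argument in $[0,2\psi]$. Hence
$$
-\psi\le\arg\chi_1\le\alpha+\Im g\le\pi/2,\qquad-\psi\le\arg\chi_2\le\psi+\beta+\Im g,
$$
provided that the second sector has opening at most $\pi$, that is, $3\beta+\Im g\le2\eps$. This follows from $\Im g\le k\eps$, using $\beta\le15\dg$ if $\eps\ge36\dg$, and $\beta\le\eps/2$, $k\le0.424$ otherwise. So $\Im(\varphi\chi)\ge0$, which means $\Im w\ge v$.

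We also see that $\Re\chi_1\ge0$. If $\alpha^*\ge55\dg$, then $|\chi_2|\le0.052$ and $\Im g\le0.16$. Otherwise $|\chi_2|\le0.2$ and $\psi+\beta+\Im g\le92\dg$, by (\ref{eq:h2}) and the table, or by (\ref{eq:h1}) for large $\ell$. In both cases $\Re\chi\ge-0.01$.

It follows that $|1+\chi|\ge\max(0.99,3|\chi|)$, and so $|s+\chi|\le\frac13(1+2s)|1+\chi|$ for $0\le s\le1$. Moreover
$$
|I_0I_2-I_1^2|=\frac12\Big|\int_0^s\!\!\int_0^s(t-u)^2e^{-\varphi(t+u)}\,dt\,du\Big|\le\min\Big(\frac{s^4}{12},\frac1{p^4}\Big).
$$
In the twelve cases (\ref{eq:R}) therefore gives
$$
|R|\le R_1:=\frac{k_1}9\int_0^1(1+2s)^2e^{-p_0s}\,ds+\frac{k_1^2\ell_1}{50}.
$$
Likewise $|R|\le0.18$ for small $\ell$ and $|R|\le0.05$ for large $\ell$.

Finally let $G=\Re g\in[0,k]$. Since $\Re h(s)\ge(G-k(1-s))_+$, equation (\ref{eq:basic}) gives $k\ge k_0+G-1+e^{-G}$. The function $G-1+e^{-G}-0.4(0.94e^{G/2}-1)$ is convex on $[0,0.72]$, and its minimum, attained near $0.24$, exceeds $0.002$. As $k_0\le0.4$ we get $k\ge0.94k_0e^{G/2}$, and hence
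$$
|Z|\le Z_1:=0.069/k_0^2 .
$$
So $|R|+|Z|$ is at most $0.801$ for small $\ell$, at most $0.79$ in the twelve cases, and at most $0.49$ for large $\ell$. \hfill$\square$

\medskip
{\it Proof of Lemma \ref{lemma:axis}.} {\em Continuation.} We solve (\ref{eq:basic}) together with $\log z+z\kappa=-\log\lambda$ along an arc $\lambda=|\lambda|e^{-it}$, $0\le t\le\pi/2$, starting from the real solution. The system is non-singular as long as $1+w\ne0$, and
$$
\frac{d\log z}{dt}=\frac i{1+w},\qquad\frac{d\log\kappa}{dt}=\frac{i\chi}{1+w},\qquad\alpha+v=t .
$$
At $t=0$ we have $\chi>0$ by (\ref{eq:chi}), so the solution is admissible for small $t>0$. While it is admissible, $\Re(1+w)\ge0.65$. Hence $\alpha$ increases, $\log r$ stays bounded, and $\alpha+\frac13r\sin\alpha\le\pi/2$ keeps $\alpha$ away from $\pi/2$. By Lemma \ref{lemma:adm}(i), the limits imposed on $k$ and $\beta$ are never reached. So an admissible solution exists up to $t=\pi/2$.

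The continuations along these arcs, and their reflections, give the asserted extension. The functions $\Pi$ and $P_0$ are bounded by Lemma \ref{lemma:adm}(ii), since $|w|\ge0.33r$.

For the rest of the proof $\lambda$ is on the negative imaginary axis, so $v=\eps$. Then $\psi\ge\alpha^*$, and in the twelve cases
$$
\alpha_0:=\psi^*(\ell_1)-15\dg\le\alpha\le\alpha_1 .
$$
Put $X=X_1+X_2$ and
$$
\omega=\arg(1+w),\qquad\gamma=\arg\sigma,\qquad\Phi=\arg(1+z)-3\omega,
$$
so that $\arg\Pi=\Phi+\Im g$. The function $t\mapsto\arg(1+ue^{it})$ is concave on $[0,\pi)$ for $0<u\le1$ and convex for $u\ge1$. Therefore
\begin{equation}\label{eq:c}
\arg(1+ue^{it})\ge c(u)t\quad(0\le t\le\pi/2),\qquad c(u):=\min\Big(\frac u{1+u},\frac2\pi\arctan u\Big).
\end{equation}

{\em The upper bound for $\arg\Pi$.} We have $\ell\le\eps\sec\eps$ and $p\le\eps\tan\eps$. Also $|\chi|\le2\sin\eps$, by (\ref{eq:small}) for small $\ell$ and because $\eps\ge15\dg$ otherwise. Thus $\Re w\le3\eps\tan\eps$, while $\Im w\ge\eps$ and $r\le3\eps\sec\eps$. Consequently
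\begin{equation}\label{eq:Phi}
\arg(1+z)\le\arctan\frac{3\eps}{1+3\eps\tan\eps}\le\min(3\omega,41\dg).
\end{equation}
So $\Phi\le0$, and $\arg\Pi\le\Im g\le\eps$.

{\em The lower bound for $\arg\Pi$.} We must show that $\alpha/3-\arg\Pi\le90\dg$. For small $\ell$ this holds because $3\omega\le3\arcsin|w|\le3.6\ell\le56\dg$.

In the other cases write
$$
\omega=\omega_0+\arg(1+q\chi),\qquad\omega_0=\arg(1+\varphi),\qquad q=\varphi/(1+\varphi).
$$
We have $\cot\omega_0=1/v+\cot\psi$. If $v+\psi\le105\dg$, the tangent lines at $v=\sqrt3/2$ and $\psi=\pi/3$ give $\cot\omega_0\ge5/\sqrt3-\pi/3$, so $\omega_0<30\dg$. Now keep $\ell$ fixed and let the argument of $\varphi$ increase from $\alpha^*$ to $\psi$. The derivative of $3\omega_0-\psi-v$ is
$$
3-\frac{3\cos^2\omega_0}{1+p}-(1+p)\le3-2\sqrt3\cos\omega_0<0 .
$$
Hence $3\omega_0-\beta\le3\omega^*$, where $\cot\omega^*=1/(\pi/2-\alpha^*)+\cot\alpha^*$. By (\ref{eq:beta}) and (\ref{eq:c}),
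\begin{equation}\label{eq:B}
\frac\alpha3-\arg\Pi\le3\omega^*+\arg\theta+3\arg(1+q\chi)-\Big(c(r)-\frac13\Big)\alpha .
\end{equation}
For large $\ell$ the right side is at most $37.7\dg+1.8\dg+3\arcsin0.287<90\dg$.

In the twelve cases let $\omega_1$ be the maximum of $\omega^*$. It is attained at an end point, except for $\alpha_1=50\dg$, where $\omega_1<23.83\dg$. We also have $|q|\le q_1:=\ell_1/|1+\ell_1e^{i\psi_1}|$. If $\alpha_1\ge60\dg$, Lemma \ref{lemma:theta}(i),(ii) bounds the right side of (\ref{eq:B}) by
\begin{equation}\label{eq:B1}
3\omega_1+\arg\Big(1+\frac{3\rho_0S_1\ell_1}{k_0}e^{i\alpha_1}\Big)+3\arcsin(q_1X)-\Big(c(r_0)-\frac13\Big)\alpha .
\end{equation}

Let $\alpha_1\le55\dg$. As $(1+p)(1-e^{-p})/p\le1.3$, (\ref{eq:h1}) gives $\Im g\le1.3k\tan\omega_0\le\omega_0$. Here we used that either $k\le0.657$ and $\omega_0\le30\dg$, or $k\le0.72$ and $\omega_0\le23.5\dg$. So $u=\arg(qe^g/\kappa)=\alpha+\Im g-\omega_0$ lies in $[-30\dg,\alpha]$. By Lemma \ref{lemma:theta}(iv), $1+q\chi$ lies in the disc with centre $1+be^{iu}$ and radius $b+q_1X_2$, where $b=q_1Y\sec\alpha/52$. Hence $\arg(1+q\chi)\le\arcsin(b\sin\alpha+b+q_1X_2)$, and the right side of (\ref{eq:B}) is at most
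\begin{equation}\label{eq:B2}
3\omega_1+\frac{\tan\alpha}{26k_0}+3\arcsin\Big(\frac{q_1Y(\sec\alpha+\tan\alpha)}{52}+q_1X_2\Big)-\Big(c(r_0)-\frac13\Big)\alpha .
\end{equation}
Both (\ref{eq:B1}) and (\ref{eq:B2}) are convex in $\alpha$. The larger of the values at $\alpha_0$ and $\alpha_1$ is the number $B$ in Table \ref{tab}, and $B<90\dg$ in every row.

{\em The sign of $\Re P_0$.} With $\Psi=\Phi+2\gamma$ it suffices to prove that
\begin{equation}\label{eq:goal}
\cos\Psi>|R|+|Z|\cos(\Psi+\arg Z).
\end{equation}
We have $\gamma\le\beta+\arcsin|\chi|\le36\dg$. In the twelve cases, (\ref{eq:sigma}), (\ref{eq:h2}) and Lemma \ref{lemma:theta}(ii) give
\begin{equation}\label{eq:gamma}
\gamma\ge\Im g-\delta,\qquad\delta:=\arcsin(k_1^2Q/k_0).
\end{equation}
For small $\ell$ the same holds with $\delta=1.1\dg$.

Let $\ell$ be small. Then $\Psi\le2\gamma\le\ell+2\arcsin(0.64\ell)<36\dg$. Also $r\ge2.69\ell$ and $\alpha\ge74.4\dg$, so $\arg(1+z)\ge1.9\ell$ by (\ref{eq:c}). Hence $-\Psi\le1.7\ell+2\delta<36\dg$. As $\cos36\dg>0.801$, (\ref{eq:goal}) holds.

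In all other cases we claim that $\Psi\le37\dg$. If $\alpha^*\le60\dg$, then $c(|w|)\ge c(0.59)>1/3$ and $\arg w=\alpha+\gamma\in(0,90\dg)$. So $3\omega\ge\alpha+\gamma$ and $\Psi\le\gamma$. For $\alpha_1=75\dg,70\dg,65\dg$ we have
$$
\gamma\le\gamma_1:=\min(45\dg-\alpha_0/2,15\dg)+\arcsin X,\qquad\alpha_0+\gamma_1<90\dg .
$$
The function $\arg(1+0.99\ell_0e^{it})$ increases up to $t=\arg w$, because $\cos\arg w\ge-X>-0.99\ell_0$. By (\ref{eq:c}) and (\ref{eq:Phi}),
$$
\Psi\le41\dg+2\gamma_1-3c(0.99\ell_0)(\alpha_0+\gamma_1),
$$
which is at most $36.5\dg$, $31.6\dg$ and $25.3\dg$ respectively. This proves the claim. As $\cos37\dg>0.79$, (\ref{eq:goal}) holds whenever $\Psi\ge0$.

It remains to treat $\Psi<0$. With $t=\arg w$ we have
$$
-\Psi=3\omega-2t+2\alpha-\arg(1+z).
$$
For large $\ell$ this is at most $t+\frac98\alpha<52\dg$ by (\ref{eq:large}), and $\cos52\dg>0.49$. In the twelve cases put
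$$
W=\ell_1(1+X),\qquad f(t)=3\arg(1+We^{it})-2t,\qquad t_1=\psi_1+\arcsin X .
$$
Then $-\Psi\le f(t)+(2-c(r_0))\alpha$ and $(\alpha-\delta)_+\le t\le t_1$. The function $f$ is decreasing if $W\le1$ and convex if $W\ge1$, so its maximum is at an end point. On $[0,90\dg]$ we have, in every row,
$$
f'+2\ge3\min\Big(\frac12,\frac{W^2}{1+W^2}\Big)>c(r_0).
$$
The resulting bound therefore increases with $\alpha$, and
$$
-\Psi\le C:=\max\big(f((\alpha_1-\delta)_+),f(t_1)\big)+(2-c(r_0))\alpha_1 .
$$
By (\ref{eq:gamma}), $\arg Z=\Im g-2\gamma$ lies in $[-72\dg,2\delta]$. Hence $\cos(\Psi+\arg Z)\le\cos((-\Psi-2\delta)_+)$. The function $\cos u-Z_1\cos((u-2\delta)_+)$ decreases on $[0,90\dg]$. So the left side of (\ref{eq:goal}) exceeds the right side by at least
$$
D:=\cos C-R_1-Z_1\cos((C-2\delta)_+),
$$
and Table \ref{tab} shows that $D>0$. This proves (\ref{eq:axis}). \hfill$\square$

\begin{thebibliography}{99}
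\bibitem{AJ} J. A. Adell and P. Jodr\'a, {\em On the complete monotonicity of a Ramanujan sequence connected with $e^n$}, Ramanujan J. {\bf 16} (2008), 1--5.
\bibitem{Alm} S. E. Alm, {\em Monotonicity of the difference between median and mean of gamma distributions and of a related Ramanujan sequence}, Bernoulli {\bf 9} (2003), 351--371.
\bibitem{A} H. Alzer, {\em A convexity property of the median of the gamma distribution}, Statist. Probab. Lett. {\bf 76} (2006), 1510--1513.
\bibitem{AP} R. Askey and H. Pollard, {\em Some absolutely monotonic and completely monotonic functions}, SIAM J. Math. Anal. {\bf 5} (1974), 58--63.
\bibitem{BP} C. Berg and H. L. Pedersen, {\em The Chen--Rubin conjecture in a continuous setting}, Methods Appl. Anal. {\bf 13} (2006), 63--88. Numbering as in arXiv:math/0411282.
\bibitem{BP2} C. Berg and H. L. Pedersen, {\em Convexity of the median in the gamma distribution}, Ark. Mat. {\bf 46} (2008), 1--6.
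\bibitem{CR} J. Chen and H. Rubin, {\em Bounds for the difference between median and mean of gamma and Poisson distributions}, Statist. Probab. Lett. {\bf 4} (1986), 281--283.
\bibitem{KJCB} G. A. Kalugin, D. J. Jeffrey, R. M. Corless and P. B. Borwein, {\em Stieltjes and other integral representations for functions of Lambert $W$}, Integral Transforms Spec. Funct. {\bf 23} (2012), 581--593.
\bibitem{K} S. Koumandos, {\em A Bernstein function related to Ramanujan's approximations of $\exp(n)$}, Ramanujan J. {\bf 30} (2013), 447--459.
\bibitem{L} R. F. Lyon, {\em Analytic and optimized approximations to the median of the gamma distribution}, arXiv:2611.14429.
\bibitem{SSV} R. L. Schilling, R. Song and Z. Vondra\v cek, {\em Bernstein Functions: Theory and Applications}, 2nd ed., De Gruyter, Berlin, 2012.
\end{thebibliography}

\end{document}
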